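# Collaborative Analysis for Paired A/B Testing Experiments with Spillovers

Claude

*Autonomous unpublished manuscript*

## Abstract

When two A/B tests share their users, the outcome of one can be used to remove the user effect from the other. This requires that neither treatment affects the other experiment's outcome. If it may, the best linear unbiased estimator is the separate analysis. We ask whether pairing is then worth anything.

We assume that each outcome is the sum of a shared user effect and a residual, all independent with finite variances, and we let every residual law depend arbitrarily on all treatments. For balanced designs with fully observed outcomes, we construct an exactly unbiased, asymptotically normal estimator of the average treatment effect. Its asymptotic variance is smaller than that of the separate analysis if and only if the user effect is not normal. It is locally asymptotically minimax over Wasserstein neighborhoods when fourth moments are finite and no characteristic function vanishes on an interval. As the number of experiments grows with bounded residual variances, the user effect's contribution to the asymptotic variance tends to its inverse Fisher information. This is zero for any law with an atom. Two experiments give the corresponding reduction when the user effect dominates the residuals.

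## 1 Introduction

### 1.1 Background and Motivation

Online platforms often enroll the same users in several experiments. Zhang, Kang and Deng (2024) study such paired A/B tests under the model

$$y_{i,k}=u_i+\alpha_k+x_{i,k}\beta_k+\epsilon_{i,k},\qquad k=1,2,\tag{1}$$

where $x_{i,k}=\pm1$ is the treatment and $u_i$ is an unobserved user effect. Their collaborative estimator combines the two outcomes linearly. It is the best linear unbiased estimator under a balanced orthogonal design.

Model (1) has two features that can be separated. The outcomes share $u_i$, and each treatment appears only in its own equation. The second feature is easily violated. In their example of an online mathematics platform, a hint given for one type of problem may help a student with another type. It may also help some students and confuse others. We call any effect of a treatment on another experiment's outcome a *spillover*.

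Spillovers remove the whole linear gain, so it is natural to conclude that collaboration rests on excluding them. This paper asks what the shared user effect is worth on its own. The answer depends on something that Zhang, Kang and Deng leave unspecified, namely the distribution of $u_i$.

### 1.2 Related Literature

Joint least squares gains nothing when all equations have the same regressors (Zellner, 1962). Variance reduction in online experiments therefore uses variables measured before treatment (Deng et al., 2013), or later variables whose means are unaffected by it (Lin and Crespo, 2024). Hosseini (2026) analyzes interacting experiments through weighted cell means.

The closest work on outcomes that all respond to treatment is by Wolf, Koopmeiners and Vock (2025, 2026). They note that a saturated normal model gives no gain. They obtain one from three or more endpoints by assuming that treatment acts through a common normal factor. We need only two outcomes and do not link their treatment effects.

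Non-normality is a known source of efficiency. Athey et al. (2023) attain the inverse Fisher information of a single outcome when treatment only shifts its distribution. Park and Simar (1994) treat random effects of unknown law with normal residuals. Im and Schmidt (2008) use higher residual moments that do not depend on the regressors. In our model, treatment may change the shape of every outcome's distribution, so these restrictions are unavailable.

Our identities come from the repeated measurement argument of Kotlarski (1967); see Evdokimov and White (2012) for characteristic functions with zeros. Related identities are used for identification by Bonhomme and Sauder (2011) and by Lewbel, Schennach and Zhang (2020), where a normal latent variable is also the exceptional case. Regularized use of many characteristic function moments follows Carrasco and Florens (2000). We know of no earlier efficiency bound for the problem below.

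### 1.3 Our Contribution and Paper Outline

Under the independence model of Section 2, we prove three results.

- An exactly unbiased estimator attains an asymptotic variance $V$ given by a projection formula. Under a moment condition and a condition on zeros, $V$ is the local minimax bound (Proposition 1).
- $V$ improves on the separate analysis exactly when the user effect is not normal (Proposition 2).
- The user effect contributes at least its inverse Fisher information to $V$. This floor is approached with many experiments or with a dominant user effect (Propositions 2 and 3).

Section 2 treats a pair of experiments, and Section 3 treats multiple experiments and the limits. Section 4 gives numerical values, and Section 5 concludes. Proofs are in the Appendix.

## 2 Collaborative Analysis of Paired A/B Tests with Spillovers

There are $K$ experiments and $M$ combinations of treatments, called *cells*. A pair with an orthogonal design has $K=2$ and $M=4$. We keep the letters because every statement holds for any $K\ge2$. Let $x_c=\pm1$ be the level of experiment 1 in cell $c$.

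**Assumption 1.** Each cell has $m$ users, $n=Mm$, and $\sum_cx_c=0$. For user $i$ in cell $c$ we observe

$$y_{i,k}=u_i+e_{i,k},\qquad u_i\sim G,\quad e_{i,k}\sim F_{c,k},\qquad k=1,\dots,K.\tag{2}$$

All $u_i$ and $e_{i,k}$ are independent. The laws $P=(G,(F_{c,k}))$ are unknown and arbitrary, except that their variances $\tau^2$ and $\sigma_{c,k}^2$ are finite.

The estimand is the average treatment effect in experiment 1, on the scale of (1):

$$\beta=M^{-1}\sum_cx_cE_c(y_1).$$

Here $E_c$ is expectation in cell $c$. Write $\bar\sigma^2=M^{-1}\sum_c\sigma_{c,1}^2$. All limits in $n$ keep $K$ and $M$ fixed.

*Remark 1.* Model (2) allows spillovers, interactions between treatments, and effects that vary across users. It requires this variation to be independent of $u_i$ and independent across outcomes.

### 2.1 Analysis of Paired A/B Tests

**Single Analysis:** The estimator $\hat\beta^s=n^{-1}\sum_ix_{i,1}y_{i,1}$ is unbiased with variance $V^s/n$, where $V^s=\bar\sigma^2+\tau^2$.

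**Linear Collaborative Analysis:** Under (1) with known variances, the estimator of Zhang, Kang and Deng equals

$$\hat\beta^s-\frac{\tau^2}{\tau^2+\sigma_2^2}\,n^{-1}\sum_ix_{i,1}y_{i,2}.$$

A spillover $\gamma x_{i,1}$ in $y_{i,2}$ gives it the bias $-\gamma\tau^2/(\tau^2+\sigma_2^2)$.

Other linear weights do not help. Unbiasedness under (2) forces the weights in cell $c$ to sum to $x_c/M$ on the first outcome and to zero on every other outcome. Equalizing the weights within cells cannot increase the variance, and it yields $\hat\beta^s$.

**Proposed Collaborative Analysis:** Treatment may change every mean and variance in (2), but the covariance of two outcomes is $\tau^2$ in every cell. If $S_c$ is the sample covariance of $y_1$ and $y_2$ in cell $c$, then

$$\hat\beta^s-\theta M^{-1}\sum_cx_cS_c\tag{3}$$

is unbiased for every constant $\theta$. Suppose that $\sigma_{c,k}=\sigma_k$, that $u$ is centered, and that $Eu^4<\infty$. Expanding $(u+\epsilon_1)(u+\epsilon_2)$, with $\epsilon_k=e_k-Ee_k$, shows that the best $\theta$ gives the asymptotic variance

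$$V^s-\frac{(Eu^3)^2}{\operatorname{Var}(u^2)+\tau^2(\sigma_1^2+\sigma_2^2)+\sigma_1^2\sigma_2^2}.\tag{4}$$

So a skewed user effect already gives a gain. We now build the complete family of such adjustments.

Let $\varphi_u$ and $\varphi_{c,k}$ be the characteristic functions of $G$ and $F_{c,k}$. For $\mathbf s\in\mathbb R^K$, put $s_+=\sum_ks_k$. Then

$$\varphi_c(\mathbf s):=E_c\,e^{\mathrm i\mathbf s^\top\mathbf y}=\varphi_u(s_+)\prod_k\varphi_{c,k}(s_k).$$

A *list* is a finite sequence $L=((c_j,\mathbf s_j))_{j\le p}$ of cells and frequencies. Its *ingredients* are the multiset of nonzero totals $s_{j+}$ and, for each $(c,k)$, the multiset of nonzero $s_{j,k}$ with $c_j=c$. The product $\varphi(L)=\prod_j\varphi_{c_j}(\mathbf s_j)$ depends on $L$ only through its ingredients.

A *swap* $\omega=(L,L')$ is a pair of lists with the same ingredients. For example, with $\iota_k$ the $k$-th coordinate vector, take

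$$L=\big((c,s\iota_1+t\iota_2),\ (c',s\iota_1),\ (c',t\iota_2)\big),\tag{5}$$

and obtain $L'$ by exchanging $c$ and $c'$.

Let $U(L)$ be the average of $\prod_j\exp(\mathrm i\mathbf s_j^\top\mathbf y_{i_j})$ over all choices of distinct users $i_j$ in the cells $c_j$. For every swap, $C_\omega=U(L)-U(L')$ has mean zero under every $P$. Its influence function is $\psi_\omega=\psi_L-\psi_{L'}$, where

$$\psi_L(c,\mathbf y)=M\sum_{j:\,c_j=c}\big\{e^{\mathrm i\mathbf s_j^\top\mathbf y}-\varphi_c(\mathbf s_j)\big\}\prod_{l\ne j}\varphi_{c_l}(\mathbf s_l).\tag{6}$$

Let $\mathcal H$ be the space of real square integrable functions $h(c,\mathbf y)$ with mean zero in each cell, with $\langle h,h'\rangle=M^{-1}\sum_cE_c(hh')$. Let $\Lambda\subset\mathcal H$ be the closed span of the real and imaginary parts of all $\psi_\omega$. Define

$$f(c,\mathbf y)=x_c(y_1-E_cy_1),\qquad V=V(P)=\min_{\lambda\in\Lambda}\|f-\lambda\|^2.\tag{7}$$

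Note that $\|f\|^2=V^s$.

Enumerate the swaps with rational frequencies as $\omega_1,\omega_2,\dots$, with repetitions, so that the lists of $\omega_j$ have at most $j+2$ entries. Let $m\ge8$ be even, and choose integers $1\le d=d_m\le\log m$ with $d_m\to\infty$. The procedure is as follows.

- **Step 1.** Split the users of every cell into two halves.
- **Step 2.** On each half, compute the vector $C\in\mathbb R^{2d}$ of real and imaginary parts of $C_{\omega_1},\dots,C_{\omega_d}$.
- **Step 3.** On each half, form the corresponding vector $\hat\psi$ from (6) and $\hat f$ from (7), using empirical characteristic functions and cell means. Let $\hat\theta$ minimize the half-sample average of $(\hat f-\theta^\top\hat\psi)^2$ plus $|\theta|^2/d$.
- **Step 4.** With superscripts denoting halves, report
$$\hat\beta=\hat\beta^s-\tfrac12\big(\hat\theta^{(2)\top}C^{(1)}+\hat\theta^{(1)\top}C^{(2)}\big).$$
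Let $\hat V$ be the average of the two minimal values in Step 3.

### 2.2 Properties of the Proposed Estimator

The following assumption is used only to show that no other estimator does better.

**Assumption 2.** The laws $G$ and $F_{c,k}$ have finite fourth moments, and none of their characteristic functions vanishes on an interval.

It holds, for example, when all these laws have moment generating functions near zero. Densities are not required. The next lemma shows that swaps capture all first-order restrictions of the model.

**Lemma 1.** For $h\in\mathcal H$, let $H_c(\mathbf s)=E_c(he^{\mathrm i\mathbf s^\top\mathbf y})$. Consider the representation

$$H_c(\mathbf s)=a(s_+)\prod_k\varphi_{c,k}(s_k)+\varphi_u(s_+)\sum_kb_{c,k}(s_k)\prod_{l\ne k}\varphi_{c,l}(s_l),\tag{8}$$

where $a,b_{c,k}:\mathbb R\to\mathbb C$ vanish at zero.

(i) If (8) holds for all $c$ and $\mathbf s$, then $h\perp\Lambda$.

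(ii) Under Assumption 2, every $h\perp\Lambda$ has such a representation with $a,b_{c,k}\in C^2$.

Let $\mathcal B_\delta(P)$ be the set of $Q$ in the model whose component laws each lie at 2-Wasserstein distance less than $\delta$ from those of $P$.

**Proposition 1.** Under Assumption 1:

(i) $E\hat\beta=\beta$ for every $P$ and every even $m\ge8$.

(ii) $\sqrt n(\hat\beta-\beta)\to N(0,V)$ in distribution, and $\hat V\to V$ in probability. Moreover,
$$\lim_{\delta\downarrow0}\ \limsup_{n\to\infty}\ \sup_{Q\in\mathcal B_\delta(P)}nE_Q\{\hat\beta-\beta(Q)\}^2\le V(P).$$

(iii) If $P$ also satisfies Assumption 2, then for every $\delta>0$,
$$\liminf_{n\to\infty}\ \inf_T\ \sup_{Q\in\mathcal B_\delta(P)}nE_Q\{T-\beta(Q)\}^2\ge V(P),$$
where $T$ ranges over all estimators, biased or not.

Let $J(G)=\int(p')^2/p$ if $G$ has an absolutely continuous density $p$, and let $J(G)=\infty$ otherwise. This is the Fisher information for location. We count a constant as normal.

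**Proposition 2.** Under Assumption 1,

$$\bar\sigma^2+\frac1{J(G)}\ \le\ V\ \le\ \bar\sigma^2+\tau^2=V^s,$$

and $V<V^s$ if and only if $G$ is not normal.

This criterion does not involve the residual laws or the size of the spillovers. To interpret the lower bound, suppose that a treatment adds the same constant to all outcomes. This looks exactly like a shift of $u$. Such a shift cannot be estimated with asymptotic variance below $1/J(G)$, even if $u$ is observed up to that shift.

## 3 Collaborative Analysis of Multiple A/B Tests with Spillovers

For general $K$, the design need not be a full factorial, and every treatment may affect every outcome. The next result shows that the lower bound in Proposition 2 is sharp in two limits.

**Proposition 3.** Suppose that Assumption 1 holds.

(i) For each $G$ there is a function $r_G$, with $r_G(t)\to0$ as $t\downarrow0$, such that
$$\sqrt V\le\big\{\bar\sigma^2+1/J(G)\big\}^{1/2}+r_G(\sigma^2/K)$$
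for all $K\ge2$, all $M$, and all residual laws with $\sigma_{c,k}^2\le\sigma^2$.

(ii) Fix $K\ge2$, the design and the residual laws. Let $u=\tau w$, where $w$ has a fixed law $G_0$ of variance one. Then $V/V^s\to1/J(G_0)$ as $\tau\to\infty$.

(iii) If in (ii) $w$ takes finitely many values, then $V\to\bar\sigma^2$.

By (i) and Proposition 2, many experiments replace $\tau^2$ by $1/J(G)$. If $G$ has an atom, such as a class of inactive users, then $J(G)=\infty$. The limit is then $\bar\sigma^2$, the variance obtained by subtracting the true $u_i$ from $y_{i,1}$. Part (iii) reaches this value with only two experiments. Under (1), the linear collaborative estimator tends to $\sigma_1^2+\sigma_2^2$ in the same limit.

*Remark 2.* Stam's (1959) inequality states that $1/J(u+e)\ge1/J(u)+1/J(e)$ for independent $u$ and $e$. For normal residuals of common variance, the limit in (i) is therefore no larger than the single-outcome bound $1/J(u+e)$ of Athey et al. (2023). Their bound assumes that treatment only shifts the outcome, whereas ours assumes (2).

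## 4 Numerical Study

We take $\tau=2$ and unit residual variances, as in the first simulation of Zhang, Kang and Deng. The table divides each asymptotic variance by $V^s=5$. Its entries come from (4) and Proposition 3(i), without simulation.

| Law of $u$ | Estimator (3), best $\theta$, $K=2$ | $\hat\beta$ as $K\to\infty$ |
|---|---|---|
| Normal | 1 | 1 |
| Laplace | 1 | 0.60 |
| Gamma, shape 4 | 0.80 | 0.60 |
| Exponential | 0.63 | 0.20 |
| Two values, probabilities 0.9 and 0.1 | 0.26 | 0.20 |

With an additive spillover $\gamma$, the linear collaborative estimator has the mean squared error ratio $0.36+0.128\,n\gamma^2$ in every row. In the last row, the simple estimator (3) is better even when $\gamma=0$. In the Laplace row, (3) gains nothing because $u$ is symmetric, but Proposition 2 guarantees that $\hat\beta$ does gain.

## 5 Conclusion and Discussion

Under model (2), a shared user effect remains useful in the presence of spillovers unless it is normal. The proposed estimator attains the local minimax variance under Assumption 2, and the inverse Fisher information of the user effect determines the largest possible gain.

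The independence in Assumption 1 is a real restriction. It excludes interactions between treatments and $u_i$, and it generally fails for thresholded binary outcomes. If it fails, the statistics $C_\omega$ need not have mean zero, so they can serve as diagnostics. Unbiasedness is exact, but the variance comparisons are asymptotic, and we give no rule for choosing the swaps at a given sample size. Missing outcomes and unknown loadings on $u_i$ are natural next questions.

## A Appendix

### A.1 Proof of Lemma 1

Extend the inner product bilinearly to complex functions. By (6),

$$\langle h,\psi_L\rangle=\sum_jH_{c_j}(\mathbf s_j)\prod_{l\ne j}\varphi_{c_l}(\mathbf s_l).\tag{9}$$

**Part (i).** Replace $\varphi_u$ by $\varphi_u+ta$ and $\varphi_{c,k}$ by $\varphi_{c,k}+tb_{c,k}$. These functions still equal one at zero, so the resulting product $\varphi(L)$ depends only on the ingredients of $L$. Under (8), its derivative at $t=0$ is (9). Hence $\langle h,\psi_\omega\rangle=0$ for every swap.

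**Part (ii).** We first find an additive representation and then make it smooth.

*Additive representation.* On $S=\{(c,\mathbf s):\varphi_c(\mathbf s)\ne0\}$, put $\ell(c,\mathbf s)=H_c(\mathbf s)/\varphi_c(\mathbf s)$. It is $C^2$ in $\mathbf s$, because $E_c|h||\mathbf y|^2<\infty$. For a list in $S$, (9) equals $\varphi(L)\sum_L\ell$. Thus $\sum_L\ell=\sum_{L'}\ell$ for every swap in $S$.

Take the free abelian group on the symbols $[r]$ and $[c,k,r]$ for $r\neq0$, and read symbols with $r=0$ as zero. Associate with $(c,\mathbf s)\in S$ the element $[s_+]+\sum_k[c,k,s_k]$. Any integer relation among these elements becomes a swap when its negative terms are moved to the other side. Therefore $\ell$ defines a homomorphism from the subgroup they generate into $\mathbb C$. Since $\mathbb C$ is divisible, it extends to the whole group. We obtain functions $A$ and $B_{c,k}$, vanishing at zero, with

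$$\ell(c,\mathbf s)=A(s_+)+\sum_kB_{c,k}(s_k)\quad\text{on }S.\tag{10}$$

*Smoothness near zero.* For small $s,t$, the function

$$D(s,t):=A(s+t)-A(s)-A(t)=\ell(c,s\iota_1+t\iota_2)-\ell(c,s\iota_1)-\ell(c,t\iota_2)$$

is $C^2$. It satisfies $D(s,t)+D(s+t,r)=D(s,t+r)+D(t,r)$. Differentiating at $r=0$ gives

$$\partial_2D(s,t)=\partial_2D(s+t,0)-\partial_2D(t,0).$$

Put $A_0(s)=\int_0^s\partial_2D(v,0)\,dv$, which is $C^2$. Then $A_0(s+t)-A_0(s)-A_0(t)=D(s,t)$, since both sides vanish at $t=0$ and have the same derivative in $t$.

So $A-A_0$ is additive near zero. It agrees there with the additive function on $\mathbb R$ defined by $\alpha(r)=N(A-A_0)(r/N)$ for large integers $N$. Replacing $A$ by $A-\alpha$ and every $B_{c,k}$ by $B_{c,k}+\alpha$ preserves (10). Now $A$ and $B_{c,k}(s)=\ell(c,s\iota_k)-A(s)$ are $C^2$ on an open interval $I\ni0$, which we choose so that no characteristic function vanishes on it.

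*Extension across zeros.* Given $r_0$, use Assumption 2 to choose $s$ with $r_0-s\in I$ and $\varphi_{c,1}(s)\ne0$. For $r$ near $r_0$ with $\varphi_u(r)\ne0$, (10) gives

$$\varphi_u(r)A(r)=\frac{H_c(s\iota_1+(r-s)\iota_2)}{\varphi_{c,1}(s)\varphi_{c,2}(r-s)}-\varphi_u(r)\{B_{c,1}(s)+B_{c,2}(r-s)\}.$$

The right side is $C^2$ in $r$ near $r_0$. Hence $\varphi_uA$ extends from the dense set $\{\varphi_u\ne0\}$ to a $C^2$ function $a$ on $\mathbb R$.

Likewise, given $s_0$, choose $l\ne k$ and $r$ with $r-s_0\in I$ and $\varphi_u(r)\ne0$. For $s$ near $s_0$ with $\varphi_{c,k}(s)\ne0$,

$$\varphi_{c,k}(s)B_{c,k}(s)=\frac{H_c(s\iota_k+(r-s)\iota_l)}{\varphi_u(r)\varphi_{c,l}(r-s)}-\varphi_{c,k}(s)\{A(r)+B_{c,l}(r-s)\}.$$

So $\varphi_{c,k}B_{c,k}$ extends to a $C^2$ function $b_{c,k}$. Equation (8) holds on the dense set $S$, and therefore everywhere. ∎

### A.2 Proof of Proposition 1

**Part (i).** Each $C$ has mean zero and is independent of the integrable coefficient that multiplies it.

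**Part (ii).** Rational swaps span $\Lambda$. Indeed, the equalities and zeros that make a given pair of lists a swap form a homogeneous integer linear system in the frequencies. Its rational solutions are dense among its real solutions, and $\psi_\omega$ is continuous in the frequencies.

Write $\mathrm{poly}(d)$ for a bound $C_0d^{C_0}$ with $C_0$ depending only on $M$. Work on one half, and consider a list with $p\le d+2$ entries. Let $\zeta_j=\hat\varphi_{c_j}(\mathbf s_j)-\varphi_{c_j}(\mathbf s_j)$, so that $E|\zeta_j|^4=O(m^{-2})$.

Counting repeated users shows that $U(L)$ is within $2p^2/m$ of $\prod_j\hat\varphi_{c_j}(\mathbf s_j)$. By telescoping, this product is within $\sum_{j<l}|\zeta_j\zeta_l|$ of $\varphi(L)$ plus the half-sample average of $\psi_L$. Let $\psi$ be the vector of $2d$ influence functions and $\bar\psi$ its half-sample average. Then

$$\|C-\bar\psi\|_{L^2}\le\mathrm{poly}(d)/m,\qquad\|C\|_{L^2}\le\mathrm{poly}(d)/\sqrt m.$$

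Let $\Gamma=\langle\psi,\psi^\top\rangle$ and $g=\langle\psi,f\rangle$, with empirical versions $\hat\Gamma$ and $\hat g$ from Step 3. Since $\hat\psi$ averages to zero in each cell, we may replace $\hat f$ by $f$ in $\hat g$. Both $\psi$ and $\hat\psi$ are bounded by $\mathrm{poly}(d)$, and $\sup|\hat\psi-\psi|\le\mathrm{poly}(d)\max|\zeta_j|$, with the maximum over all lists used. Consequently,

$$\|\hat\Gamma-\Gamma\|_{L^2}\le\mathrm{poly}(d)/\sqrt m,\qquad\|\hat g-g\|_{L^2}\le\mathrm{poly}(d)\|f\|/\sqrt m.$$

For the second bound, write the sample average of $|f|$ as its mean plus a fluctuation of $L^2$ norm at most $\|f\|/\sqrt m$.

Let $\theta_d$ minimize $\|f-\theta^\top\psi\|^2+|\theta|^2/d$, with minimal value $W_d$. Then $|\theta_d|^2\le d\|f\|^2$, and

$$\hat\theta-\theta_d=(\hat\Gamma+I_{2d}/d)^{-1}\{\hat g-g-(\hat\Gamma-\Gamma)\theta_d\}$$

has $L^2$ norm at most $\mathrm{poly}(d)\|f\|/\sqrt m$. The two halves are independent, so uniformly over the model,

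$$\hat\beta-\beta=n^{-1}\sum_i(f-\theta_d^\top\psi)(c_i,\mathbf y_i)+R,\qquad\|R\|_{L^2}\le\mathrm{poly}(d)\|f\|/m.\tag{11}$$

We have $W_d\downarrow V$. If $\Pi$ is the projection on $\Lambda$, then $\|\theta_d^\top\psi-\Pi f\|^2\le W_d-V\to0$. Since $d\le\log m$, (11) and the central limit theorem in each cell give the normal limit.

Also $W_d=\|f\|^2-\theta_d^\top g$, and the minimal value in Step 3 is the empirical version of this expression. The bounds above and the law of large numbers give $\hat V\to V$.

Finally, fix a finite linear combination $\theta_0^\top\psi$ with $\|f-\theta_0^\top\psi\|_P^2\le V(P)+\varepsilon$. For large $d$ and every $Q$,

$$W_d(Q)\le\|f-\theta_0^\top\psi\|_Q^2+|\theta_0|^2/d.$$

The first term on the right is continuous in $Q$ for the 2-Wasserstein distance. Together with (11), this proves the uniform bound.

**Part (iii).** Assume $V>0$ and put $h=f-\Pi f$, so that $\langle h,f\rangle=\|h\|^2=V$. Lemma 1 gives (8). Differentiating it in $s_1$ at zero and using $\sum_cx_c=0$ yields

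$$M^{-1}\sum_cx_c\,b_{c,1}'(0)=\mathrm iV.\tag{12}$$

The functions $a$ and $b_{c,k}$ need not be transforms of scores at $P$. We turn them into scores at a nearby point.

*Smoothing.* Let $\kappa$ be an even Schwartz probability density whose characteristic function $\hat\kappa$ has compact support and whose standard deviation is below $\delta/2$. In cell $c$, index $u,e_1,\dots,e_K$ by $j=0,\dots,K$. Let $p_j$ be the $j$-th law convolved with $\kappa$. This density is real analytic, hence positive almost everywhere.

Let $q_0$ and $q_k$ be the real parts of the inverse Fourier transforms of $\hat\kappa a$ and $\hat\kappa b_{c,k}$. The functions $p_0$ and $q_0$ are common to all cells. Since the transforms are $C^2$ with compact support, $(1+v^2)q_j(v)\in L^2$, and so $(1+|v|)q_j(v)\in L^1$. Moreover $\int q_j=0$, and (12) gives

$$M^{-1}\sum_cx_c\int v\,q_{c,1}(v)\,dv=V,\tag{13}$$

where $q_{c,1}$ is $q_1$ in cell $c$.

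Let $\mathcal T$ push measures forward under $(u,\mathbf e)\mapsto\mathbf y$, and set

$$\mu_c=\mathcal T\Big(\bigotimes_jp_j\Big),\qquad\dot\mu_c=\sum_j\mathcal T\Big(q_j\otimes\bigotimes_{l\ne j}p_l\Big).$$

Let $P_c$ be the law of $\mathbf y$ in cell $c$. By (8), $\mu_c$ and $\dot\mu_c$ are the convolutions of $P_c$ and $hP_c$ with the same probability measure $\mathcal T(\kappa^{\otimes(K+1)})$.

Write $\|\nu\|_\mu$ for the $L^2(\mu)$ norm of $d\nu/d\mu$. It does not increase when $\mu$ is enlarged. By Jensen's inequality, it also does not increase when both measures are pushed forward, or convolved with a probability measure. Thus $\|\dot\mu_c\|_{\mu_c}^2\le E_ch^2$.

*Adding tails.* Let $\varpi(v)=2/\{\pi(1+v^2)^2\}$, a density with finite variance, and put $p_j^\eta=(1-\eta)p_j+\eta\varpi$. Since $\int q_j^2/\varpi<\infty$, we have $q_j/p_j^\eta\in L^2(p_j^\eta)$. Dominated convergence gives

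$$\eta\,\|q_j\|_{p_j^\eta}^2=\int\frac{\eta q_j^2}{(1-\eta)p_j+\eta\varpi}\to0\qquad(\eta\downarrow0).\tag{14}$$

Define $\mu_c^\eta$ and $\dot\mu_c^\eta$ with $p_j^\eta$ in place of $p_j$, and expand the products in $\dot\mu_c^\eta$.

The terms without $\varpi$ sum to $(1-\eta)^K\dot\mu_c$. Since $\mu_c^\eta\ge(1-\eta)^{K+1}\mu_c$, this sum has $\mu_c^\eta$-norm at most $\|\dot\mu_c\|_{\mu_c}$.

Every other term has the form $z\,\mathcal T(q_j\otimes\pi_0)$, where $\pi_0$ is a product probability measure and $0<z\le\eta$. For the same $z$ and $\pi_0$ we have $\mu_c^\eta\ge z\,\mathcal T(p_j^\eta\otimes\pi_0)$. The squared norm of the term is therefore at most $z\|q_j\|_{p_j^\eta}^2$, which tends to zero by (14). Hence

$$\limsup_{\eta\downarrow0}\ M^{-1}\sum_c\|\dot\mu_c^\eta\|^2_{\mu_c^\eta}\le V.\tag{15}$$

*A one-dimensional submodel.* Fix $\varepsilon\in(0,V)$. Choose $\eta$ so that the average in (15) is below $V+\varepsilon$ and the laws $p_j^\eta$ define a point of $\mathcal B_\delta(P)$. Approximate each $q_j/p_j^\eta$ in $L^2(p_j^\eta)$ by a bounded function $g_j$ of mean zero, using the same $g_0$ in all cells. Let $Q_t$ have the component densities $p_j^\eta(1+tg_j)$.

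The likelihood ratio for $\mathbf y$ is a polynomial in $t$ with bounded coefficients. So the average Fisher information per user is continuous at $t=0$, where the score is $E(\sum_jg_j\mid\mathbf y)$. By (13), close enough approximations and a small enough $t_0$ give the following for $|t|\le t_0$:

- $Q_t\in\mathcal B_\delta(P)$;
- the information per user is at most $V+\varepsilon$;
- $\beta(Q_t)$ is affine in $t$ with slope at least $V-\varepsilon$.

The van Trees inequality (Gill and Levit, 1995) bounds the Bayes risk below by the squared slope divided by the sum of the expected sample information and the prior information. The prior $t_0^{-1}\cos^2(\pi t/2t_0)$ has information $\pi^2/t_0^2$. Thus every $T$ satisfies

$$\sup_{|t|\le t_0}E_{Q_t}\{T-\beta(Q_t)\}^2\ge\frac{(V-\varepsilon)^2}{n(V+\varepsilon)+\pi^2/t_0^2}.$$

Multiply by $n$, let $n\to\infty$, and then let $\varepsilon\downarrow0$. ∎

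### A.3 Proof of Proposition 2

The upper bound follows from $0\in\Lambda$.

For the lower bound, write $J=J(G)$. If $J<\infty$, let $\rho=-p'/p$. Then $E\rho(u)=0$, $E\rho(u)^2=J$, $E\{u\rho(u)\}=1$ and $E\{\rho(u)e^{\mathrm iru}\}=\mathrm ir\varphi_u(r)$. Put $\epsilon_1=e_1-E_ce_1$ and

$$h(c,\mathbf y)=x_cE_c\{\epsilon_1+\rho(u)/J\mid\mathbf y\},$$

omitting all terms with $1/J$ when $J=\infty$. Then (8) holds with $a=0$ and

$$b_{c,k}(r)=x_c\big\{\mathrm ir\varphi_{c,k}(r)/J+1_{\{k=1\}}E_c(\epsilon_1e^{\mathrm ire_1})\big\}.$$

So $h\perp\Lambda$. With $V_0=\bar\sigma^2+1/J$, we have $\langle h,f\rangle=V_0$ and $\|h\|^2\le V_0$. Therefore $V_0=\langle h,f-\Pi f\rangle\le\sqrt{V_0V}$, which gives $V\ge V_0$.

If $G$ is normal, then $1/J=\tau^2$, so $V=V^s$.

Conversely, suppose that $V=V^s$, so that $f\perp\Lambda$. Near zero, define

$$\chi(r)=E\{(u-Eu)e^{\mathrm iru}\}/\varphi_u(r),$$

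and define $\chi_c$ in the same way for $F_{c,1}$. For $h=f$ and small $\mathbf s$, we have $H_c(\mathbf s)/\varphi_c(\mathbf s)=x_c\{\chi(s_+)+\chi_c(s_1)\}$. Apply (9) to the swap (5) with $x_c=1$ and $x_{c'}=-1$. The residual terms cancel, leaving

$$0=\langle f,\psi_\omega\rangle=2\varphi(L)\{\chi(s+t)-\chi(s)-\chi(t)\}$$

for all small $s,t$. Since $\varphi(L)\ne0$ and $\chi$ is continuous, $\chi$ is linear near zero. But $\chi=-\mathrm i(\log\varphi_u)'-Eu$, so $\log\varphi_u$ is quadratic near zero. Thus $G$ has all the moments of a normal law and is normal. ∎

### A.4 Proof of Proposition 3

Shifting a latent variable multiplies each $\psi_\omega$ by a constant of modulus one and leaves $f$ unchanged. We may therefore center all latent variables, so that $f=x_cy_1$.

*A variational formula.* Let $g$ range over finite real linear combinations of sines and cosines. We use the following form of a standard identity (see Huber, 1981, Chapter 4):

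$$\inf\{\operatorname{Var}g(u):Eg'(u)=1\}=1/J(G).\tag{16}$$

To check it, call the infimum $v$. If $J(G)<\infty$, then $1=E(\rho g)$ gives $v\ge1/J(G)$. If $v>0$, the Riesz theorem gives a $\rho$ with $E\rho^2\le1/v$ and $Eg'=E(\rho g)$ for all such $g$. This says that the distributional derivative of $G$ is $-\rho G$. Hence $G$ has an absolutely continuous density, and $J(G)\le1/v$.

*Chain swaps.* Let $z$ and $z'$ be the averages of the outcomes over two disjoint nonempty sets of experiments. Let $\nu$ bound the variances of $z-u$ and $z'-u$ in all cells. Write $(s,t)$ for the frequency $\mathbf s$ with $\mathbf s^\top\mathbf y=sz+tz'$.

Fix $s\in\mathbb R$ and an integer $N$, and put $\Delta=s/N$. Define two lists in cell $c$:

$$L_c^1:\ (s,0)\ \text{and}\ (j\Delta,-j\Delta)_{0\le j<N},\qquad L_c^2:\ ((j+1)\Delta,-j\Delta)_{0\le j<N}.$$

They have the same residual ingredients. Their nonzero totals are $s$ once and $\Delta$ repeated $N$ times, respectively. Thus $\omega=(L_c^1L_{c'}^2,\ L_{c'}^1L_c^2)$ is a swap, where juxtaposition means concatenation.

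Replace the residual characteristic functions in (6) by one. Then $\psi_\omega/M$ becomes $\xi_{s,N}$ in cell $c$ and $-\xi_{s,N}$ in cell $c'$, where

$$\xi_{s,N}(z,z')=\varphi_u(\Delta)^N\{e^{\mathrm isz}-\varphi_u(s)\}-\varphi_u(s)\varphi_u(\Delta)^{N-1}\{e^{\mathrm i\Delta z}-\varphi_u(\Delta)\}\sum_{j=0}^{N-1}e^{\mathrm ij\Delta(z-z')}.$$

The characteristic functions of $z-u$ and $z'-u$ differ from one at frequency $t$ by at most $t^2\nu/2$. So the replacement causes a uniform error of at most $C_{s,N}\nu$, with $C_{s,N}$ independent of $K$, $M$ and the residual laws.

Let $\Xi$ be the real span of the real and imaginary parts of all $\xi_{s,N}$. Pair the cells with opposite signs and sum over the pairs. For every $\xi\in\Xi$ this gives

$$\sqrt V\le\|y_1+\xi(z,z')\|+C_\xi\nu,\tag{17}$$

where $\|\cdot\|^2$ is the second moment averaged over cells.

As $N\to\infty$, we have $\varphi_u(\Delta)^N\to1$ and $N\{e^{\mathrm i\Delta z}-\varphi_u(\Delta)\}\to\mathrm isz$. Also, $N^{-1}$ times the sum in $\xi_{s,N}$ is a Riemann sum. By linearity, for every $g$ as in (16), the function

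$$\Psi_g(z,z')=g(z)-Eg(u)-z\int_0^1Eg'\{u+v(z-z')\}\,dv\tag{18}$$

is a limit of members of $\Xi$, where the expectations are over $u$ alone. The convergence is locally uniform on $\mathbb C^2$, so derivatives converge too. On the diagonal it also holds in $L^2(G)$, because $N|e^{\mathrm i\Delta u}-\varphi_u(\Delta)|\le|s|(|u|+E|u|)$.

**Part (i).** Use sets of sizes $\lfloor K/2\rfloor$ and $\lceil K/2\rceil$, so that we may take $\nu=3\sigma^2/K$. By (16), choose $g$ with $Eg'(u)=1$ and $\operatorname{Var}g(u)\le1/J(G)+\varepsilon^2$. Then $u+\Psi_g(u,u)=g(u)-Eg(u)$.

Choose $\xi\in\Xi$ within $\varepsilon$ of $\Psi_g$ on the diagonal, in $L^2(G)$. Since $\xi$ is Lipschitz and $e_1$ is independent of $u$, (17) gives

$$\sqrt V\le\{\bar\sigma^2+1/J(G)\}^{1/2}+2\varepsilon+C_\varepsilon(\sqrt\nu+\nu).$$

The constant $C_\varepsilon$ depends only on $G$ and $\varepsilon$. Taking the infimum over $\varepsilon$ defines $r_G$.

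**Part (ii).** Dividing all outcomes by $\tau$ divides $V$ by $\tau^2$. The rescaled model has user effect $w$ and residual variances tending to zero. Part (i) and Proposition 2 give $V/\tau^2\to1/J(G_0)$, while $V^s/\tau^2\to1$.

**Part (iii).** Work in the rescaled model, with $z=y_1/\tau$ and $z'=y_2/\tau$. By trigonometric Hermite interpolation, choose $g$ with $g=0$, $g'=1$ and $g''=0$ on the support of $w$. By (18), at every point $(w_0,w_0)$ with $w_0$ in that support, $z+\Psi_g(z,z')$ has value zero and gradient $(1,0)$.

The values and gradients of members of $\Xi$ at these finitely many points form a finite-dimensional linear space, which is closed. So some $\xi\in\Xi$ has exactly the same values and gradients as $\Psi_g$ there. Its first and second derivatives are bounded. With $\mathbf e=(e_1,e_2)$, Taylor's formula gives

$$\big|\tau\{z+\xi(z,z')\}-e_1\big|\le C\min\big(|\mathbf e|^2/\tau,\ |\mathbf e|\big).$$

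The right side tends to zero in $L^2$ by dominated convergence. Since $\nu=O(\tau^{-2})$, multiplying (17) for the rescaled model by $\tau$ gives $\limsup V\le\bar\sigma^2$. Proposition 2 gives the reverse inequality. ∎

## References

Athey, S., Bickel, P. J., Chen, A., Imbens, G. W., and Pollmann, M. (2023), "Semiparametric estimation of treatment effects in randomized experiments," *Journal of the Royal Statistical Society, Series B*, 85; arXiv:2109.02603.

Bonhomme, S. and Sauder, U. (2011), "Recovering distributions in difference-in-differences models: a comparison of selective and comprehensive schooling," *Review of Economics and Statistics*, 93, 479–494.

Carrasco, M. and Florens, J.-P. (2000), "Generalization of GMM to a continuum of moment conditions," *Econometric Theory*, 16, 797–834.

Deng, A., Xu, Y., Kohavi, R., and Walker, T. (2013), "Improving the sensitivity of online controlled experiments by utilizing pre-experiment data," *Proceedings of WSDM*, 123–132.

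Evdokimov, K. and White, H. (2012), "Some extensions of a lemma of Kotlarski," *Econometric Theory*, 28, 925–932.

Gill, R. D. and Levit, B. Y. (1995), "Applications of the van Trees inequality: a Bayesian Cramér–Rao bound," *Bernoulli*, 1, 59–79.

Hosseini, R. (2026), "Multi-experiment analysis," arXiv:2604.16671.

Huber, P. J. (1981), *Robust Statistics*, Wiley.

Im, K. S. and Schmidt, P. (2008), "More efficient estimation under non-normality when higher moments do not depend on the regressors, using residual augmented least squares," *Journal of Econometrics*, 144, 219–233.

Kotlarski, I. (1967), "On characterizing the gamma and the normal distribution," *Pacific Journal of Mathematics*, 20, 69–76.

Lewbel, A., Schennach, S. M., and Zhang, L. (2020), "Identification of a triangular two equation system without instruments," cemmap working paper CWP41/20.

Lin, Z. and Crespo, P. (2024), "Variance reduction combining pre-experiment and in-experiment data," arXiv:2410.09027.

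Park, B. U. and Simar, L. (1994), "Efficient semiparametric estimation in a stochastic frontier model," *Journal of the American Statistical Association*, 89, 929–936.

Stam, A. J. (1959), "Some inequalities satisfied by the quantities of information of Fisher and Shannon," *Information and Control*, 2, 101–112.

Wolf, J. M., Koopmeiners, J. S., and Vock, D. M. (2025), "Jointly modeling multiple endpoints for efficient treatment effect estimation in randomized controlled trials," arXiv:2506.03393.

Wolf, J. M., Koopmeiners, J. S., and Vock, D. M. (2026), "Combining covariate adjustment with information from secondary endpoints to improve precision in randomized trials," arXiv:2608.27289.

Zellner, A. (1962), "An efficient method of estimating seemingly unrelated regressions and tests for aggregation bias," *Journal of the American Statistical Association*, 57, 348–368.

Zhang, Q., Kang, L., and Deng, X. (2024), "Collaborative analysis for paired A/B testing experiments," arXiv:2407.05400.
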